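# Classification from the Empirical Second Moments of Scaled Functions: Resolution Thresholds in a Signal-plus-Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classifier of Jiao, Frostig and Ombao scales each training curve to norm one and keeps only the empirical second moment operator of each group. Its theory requires the two population operators to differ. We study how far any classifier built on these two summaries can go. In our model a curve is a signal with a symmetric density in a known finite-dimensional space, plus Gaussian white noise of known level $\sigma\in(0,1]$ in $d$ further coordinates. With $n$ curves per group and $d/n^2\to\infty$, the summary reveals most individual signals up to sign. An explicit classifier then attains the Bayes error asymptotically, even if the population operators are equal. For each $r\ge3$ we construct two groups with Bayes error zero and equal moments below order $2r$, for which $d\approx n^\gamma$ has the critical exponent $\gamma_r=2-1/(r-1)$. Above it, the error can tend to zero at every noise level. Below it, if the noise is small enough depending on $n$, the minimax error tends to $1/2$. Thus the exponents $3/2,5/3,7/4,\dots$ and their limit $2$ are sharp in the worst case over $\sigma$. Without scaling, the minimax error for these groups tends to $1/2$ for every $d$ and $\sigma$.

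**Keywords**: Centroid classifier, Functional data analysis, Minimax lower bound, Orthogonal matrix integral, Spatial sign covariance.

## 1 Introduction

Groups of curves with the same mean are often compared through their second moments. Jiao et al. (2020) proposed to scale every curve to norm one, compute the empirical second moment operators $\hat C_0,\hat C_1$ of the two groups, and apply a Hilbert–Schmidt centroid rule. They call this method SMFC. Their error bound assumes that the population operators $C_0,C_1$ differ, and they leave the comparison of higher moments to future work. We ask what can be achieved if the summaries $\hat C_0,\hat C_1$ are kept and every later step may be changed.

One might expect nothing to be possible when the groups share their first several moments. Our main finding is that scaling makes this false, and we quantify by how much. Scaling gives each curve its own noise level. These levels act as tags by which the sum defining $\hat C_g$ can be taken apart. In the signal-plus-noise model of Section 3.1, with $d$ noise coordinates, moments of order $2r$ become accessible near $d=n^{2-1/(r-1)}$, and individual signals become accessible when $d\gg n^2$. The upper bounds hold at every noise level in $(0,1]$. The matching lower bounds hold for $r\ge 3$ and sufficiently small noise.

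Earlier theory of functional classification lets the classifier see the whole training sample. Delaigle & Hall (2012) established near perfect classification from mean differences, and Berrendero et al. (2018) related it to singularity of measures. Dai et al. (2017) used density ratios of scores, and Wang et al. (2021) obtained minimax rates for Gaussian groups. Kashlak et al. (2016) classified through covariance operators, relying on a difference between the population operators. The operator $\hat C_g$ is also the sample spatial sign covariance, studied as an estimator of $C_g$ by Boente et al. (2019).

The closest work is in random matrix theory. El Karoui (2009) showed that the spectrum of a large sample covariance matrix depends on the radial law of elliptical data. The method of Kong & Valiant (2017), applied to the transposed data, estimates such a law. In our examples the radial law is the same in both groups. Bubeck et al. (2016) showed that a Wishart matrix is close to Gaussian in total variation when $d\ll n^{1/3}$. Our lower bound reaches $d\gg n$, where the matrix is singular.

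We borrow three ideas. Separation by simultaneous diagonalization comes from blind source separation (Tong et al. (1991), Molgedey & Schuster (1994)). The scale $n^2/d$ is the eigenvector width in the Rosenzweig–Porter model (Kravtsov et al. (2015), von Soosten & Warzel (2019)), and we use standard resolvent methods for such matrices. Loop equations for matrix integrals were developed by Collins et al. (2009), Guionnet & Novak (2015) and Chatterjee (2019).

To our knowledge, the following results are new:

- A classifier that sees only $\hat C_0,\hat C_1$ and is Bayes consistent in our model when $d\gg n^2$, without assuming $C_0\neq C_1$.
- A lower bound, at small noise, for all classifiers that use these summaries.
- An estimator of higher moments from $\hat C_g$ alone that matches each exponent of the lower bound.

Section 2 fixes notation. Section 3 contains the model, the algorithm and the theorems, and Section 4 concludes. Proofs are in the appendix.

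## 2 Preliminaries

- We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm and $\|A\|_S$ for the Hilbert–Schmidt norm. A random vector $\xi$ is symmetric if $-\xi$ has the same law. The constant $C$ may change from line to line.

- For probability measures, $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use $\mathrm{TV}\le H$ and the subadditivity of $H^2$ over products. For finite measures, $H^2$ is at most the variation norm of the difference.

- Let $Z$ be an $m\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, where $m\le d$. By Davidson & Szarek (2001),
$$P\big(\|ZZ^T-I\|>8\sqrt{m/d}\big)\le2e^{-m/2}.\tag{1}$$

- Boole's identity (see Aizenman & Warzel (2015)) states that, for real $b_k,\mu_k$ and $x>0$, the set $\{s:|\sum_kb_k^2/(s-\mu_k)|>x\}$ has Lebesgue measure $2\sum_kb_k^2/x$.

## 3 Model, algorithm, and lower bound

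### 3.1 General setting

Fix $D\ge2$ and a known orthonormal system of $D+d$ functions in $L^2[0,1]$. In these coordinates a curve is
$$X=(\xi,\sigma z)\in\mathbb R^D\times\mathbb R^d,\qquad z\sim\mathcal N(0,I_d/d),\tag{2}$$
with $z$ independent of the score vector $\xi$. The groups $\Pi_0,\Pi_1$ differ only in the law of $\xi$, which is symmetric and does not depend on $n$. The resolution $d$ and the known noise level $\sigma\in(0,1]$ may depend on $n$.

Jiao et al. (2020) simulate curves of this form: $D$ basis functions plus white noise on a grid of $D+d$ points. We leave out only the $D$ noise coordinates in the signal space, which are of order $d^{-1/2}$.

Put $w=1/\|X\|$, $u=w\xi$ and $v=wz$, so the scaled curve is $(u,\sigma v)$. For $n$ independent curves of one group, let $U$ and $V$ have rows $u_i^T$ and $v_i^T$. Then
$$\hat C=\frac1n\begin{pmatrix}U^TU&\sigma U^TV\\ \sigma V^TU&\sigma^2V^TV\end{pmatrix}.$$

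A *second moment classifier* is any rule, possibly randomized, that labels a new curve $Y$ using only $(\hat C_0,\hat C_1,Y)$ and the known quantities above. Its error is the misclassification probability under equal priors, averaged over the training data. SMFC with any prescribed number of eigenfunctions is such a rule. Our classifiers use only $Y/\|Y\|$, while the lower bound allows $Y$ itself.

### 3.2 Recovery of the scores

The mechanism is simplest at infinite resolution. Let $X_1,\dots,X_n$ be independent, with a law absolutely continuous with respect to Wiener measure. Almost surely their norms are distinct and their quadratic covariations are $[X_i,X_j]=\delta_{ij}$. Write the spectral decomposition of $n\hat C$ as $\sum_{k\le n}y_k\otimes y_k$. The $y_k$ are an orthogonal mixture of the scaled curves, so on the range of $\hat C$,
$$\sum_k[x,y_k]\,y_k=\sum_i\|X_i\|^{-2}[x,X_i]\,X_i.$$
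The left side is determined by $\hat C$. The right side has simple eigenvalues $\|X_i\|^{-2}$ and eigenfunctions $X_i$. Hence $\hat C$ determines the sample up to signs and order.

At finite resolution $d\ge n$ we use the following procedure. Here $K_h$ is the $\mathcal N(0,h^2I_D)$ density.

**Algorithm 1** Classification by recovered scores

**Step 1.** For each group, read $U^TV$ and $V^TV$ from $\hat C_g$. Compute the positive eigenvalues $\lambda_1,\dots,\lambda_n$ of $V^TV$ and unit eigenvectors $\omega_1,\dots,\omega_n$.

**Step 2.** Set $\hat\xi_k=U^TV\omega_k/\lambda_k$ and
$$\hat f_g(x)=\frac1{2n}\sum_{k=1}^n\{K_h(x-\hat\xi_k)+K_h(x+\hat\xi_k)\}.$$

**Step 3.** Assign a new scaled curve $(u,\sigma v)$ to the group with the larger $\hat f_g(u/|v|)$.

**Theorem 1.** *In model (2), let the scores have symmetric densities $f_0,f_1$. Let $n\to\infty$ and $d/n^2\to\infty$, with arbitrary $\sigma=\sigma_n\in(0,1]$.*

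*(i) In each group, the $\hat\xi_k$ can be renumbered and their signs changed so that*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\max_{i\le n}P\big(|\hat\xi_i-\xi_i|>Mn/\sqrt d\big)=0.$$

*(ii) If $h\to0$, $nh^D\to\infty$ and $h\sqrt d/n\to\infty$, the error of Algorithm 1 tends to the Bayes error $\frac12\int\min(f_0,f_1)$ of the unscaled curves.*

**Remark:** The amplitudes removed by scaling are recovered as well. The signs cannot be, since $\hat C$ is unchanged when a curve is negated. This is why we assume symmetry.

### 3.3 Lower bound

In the *shape model*, $\xi=\sqrt t\,\theta$, where $t$ is uniform on $[1,2]$ and $\theta$ is an independent symmetric unit vector in $\mathbb R^D$. The law of $\theta$ in $\Pi_g$ is $Q_g$. Put
$$\gamma_r=2-\frac1{r-1}.$$

**Example $\mathcal E_r$.** Let $r\ge2$, $D=2$ and $\theta=(\cos\alpha,\sin\alpha)$. Take $\alpha$ uniform on $\{\cos2r\alpha>0\}$ in $\Pi_0$ and on $\{\cos2r\alpha<0\}$ in $\Pi_1$. With a cosine and a sine as basis functions, these are oscillations with different preferred phases.

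The Bayes error in $\mathcal E_r$ is zero. The two densities of $\alpha$ differ only at frequencies that are odd multiples of $2r$. So all moments of order below $2r$ agree, for both raw and scaled curves, and in particular $C_0=C_1$.

SMFC has error at least $1/2-1/(2r)$ in this example, however many eigenfunctions it keeps. Indeed, it thresholds a quadratic form in the scaled curve. Given the training data and $(t,z)$, its decision region therefore consists of at most two arcs in $\alpha$. On each arc, $Q_0$ and $Q_1$ differ by at most $1/(2r)$.

**Theorem 2.** *In the shape model, let $r\ge3$, and let $Q_0,Q_1$ have densities on the sphere and equal moments of all orders below $2r$.*

*(i) For each $\gamma<\gamma_r$ there are $\sigma_n^*>0$ such that, uniformly over $d\le n^\gamma$ and $0<\sigma\le\sigma_n^*$, the total variation distance between the laws of $\hat C_0$ and $\hat C_1$ tends to zero. Consequently every second moment classifier has error at least $1/2-o(1)$ under one of the two assignments of $Q_0,Q_1$ to the groups.*

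*(ii) If the second moment operators are computed from unscaled curves, the same conclusions hold uniformly over all $d$ and $\sigma$.*

**Remark:** The proof shows that $\hat C$ is essentially no more informative than finitely many weighted second moments of each of $n/m$ batches, with batch size $m$ slightly below $n^2/d$. Each batch contributes $O(m^{2-r})$ to the squared Hellinger distance. The total $nm^{1-r}$ explains the exponent $\gamma_r$.

### 3.4 Higher moments from the second moment

**Theorem 3.** *In the shape model, let $r\ge2$ and $d\ge n^\gamma$ with $\gamma>\gamma_r$, and let $\sigma=\sigma_n\in(0,1]$ be arbitrary. There is an estimator $\hat M$, computed from $\hat C$ alone, that converges in probability to $M=\mathbb E\,\theta^{\otimes2r}$, uniformly over symmetric laws of $\theta$. In Example $\mathcal E_r$, the rule that picks the group whose $\hat M_g$ is nearest to $(u/|u|)^{\otimes2r}$ in Hilbert–Schmidt norm has error tending to zero.*

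Thus a centroid classifier of order $2r$ can be trained from the summaries used by SMFC. The estimator uses the known law of $t$. Theorems 2 and 3 together give the thresholds.

**Corollary 1.** *Let $r\ge3$ and $d=\lfloor n^\gamma\rfloor$, $\gamma>0$. Let $R_n(\sigma)$ be the minimax error of second moment classifiers over the two assignments of the laws in $\mathcal E_r$. Then*
$$\lim_{n\to\infty}\ \sup_{0<\sigma\le1}R_n(\sigma)=\begin{cases}1/2,&\gamma<\gamma_r,\\0,&\gamma>\gamma_r.\end{cases}$$
*Since $\gamma_r\to2$, no second moment classifier has the consistency property of Theorem 1(ii) at any exponent $\gamma<2$.*

## 4 Conclusion

In model (2), the condition $C_0\ne C_1$ is a limitation of the centroid rule. At high enough resolution, the same summaries support a Bayes consistent classifier. Scaling is what makes this possible, and we have found the exponents of the required resolution in the worst case over the noise level. One practical consequence is that publishing the second moment operator of scaled, unsmoothed curves can disclose individual curves.

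The levels $\sigma_n^*$ in Theorem 2(i) come from a limiting argument and are not explicit. We have not proved that lower bound at a fixed noise level, and we do not treat $\gamma=\gamma_r$. The results concern the information available in the summaries, and we make no claim about finite sample performance.

## A Technical proofs

Let $G=VV^T$. The matrix $V$ has a density, so for $d\ge n$ the eigenvalues of $G$ are almost surely positive and simple. They are the $\lambda_k$ of Algorithm 1, with unit eigenvectors $\varphi_k=V\omega_k/\sqrt{\lambda_k}$. Hence
$$\hat\xi_k=U^T\varphi_k/\sqrt{\lambda_k}.\tag{A1}$$

### A.1 Proof of Theorem 1

Consider curve 1. Put $s=G_{11}=w_1^2|z_1|^2$. Let $V'$ be $V$ without its first row, and let $(\mu_k,\varphi_k')$ be the eigenpairs of $V'V'^T$. Define
$$b_k=\langle\varphi_k',V'z_1\rangle=\sqrt{\mu_k/d}\;\zeta_k,\qquad F(\lambda)=\sum_k\frac{b_k^2}{\lambda-\mu_k}.$$
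Each $\zeta_k$ is standard normal, so $\sum_k\zeta_k^2=O_P(n)$. We claim that
$$\max_k\frac1{|s-\mu_k|}=O_P(n),\qquad F(s)=O_P\Big(\frac nd\Big),\qquad\sum_k\frac{b_k^2}{(s-\mu_k)^2}=O_P\Big(\frac{n^2}d\Big).\tag{A2}$$

Let $p$ be the density of $|\xi_1|^2$. For $L\ge1$, let $A_L$ be the event that $L^{-1}\le|\xi_1|^2\le L$, $p(|\xi_1|^2)\le L$ and $1/2\le|z_1|^2\le2$. Its probability tends to one as $L,d\to\infty$.

Condition on $z_1$ and the other curves, which fixes all $b_k$ and $\mu_k$. Since $s=|z_1|^2/(|\xi_1|^2+\sigma^2|z_1|^2)$, we have $s\le2L$ on $A_L$. Moreover, the law of $s$ restricted to $A_L$ has a density bounded by a constant depending only on $L$.

Indices with $\mu_k>4L$ contribute at most $2\sum_k\zeta_k^2/d$ to each of the last two quantities in (A2). Over the remaining indices, $\sum b_k^2=O_P(n/d)$, and Boole's identity gives the second bound. The points within $\epsilon/n$ of some $\mu_k$ form a set of measure at most $2\epsilon$, which gives the first bound. Off this set, the integral over $s$ of the remaining terms $b_k^2/(s-\mu_k)^2$ is at most $(2n/\epsilon)\sum b_k^2$. Markov's inequality gives the third bound.

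Between poles, $\lambda-s-w_1^2F(\lambda)$ has derivative at least one. Its value at $s$ is $O_P(n/d)=o_P(1/n)$. With probability tending to one, it therefore has a root $\lambda$ satisfying
$$\lambda-s=O_P(n/d),\qquad|\lambda-\mu_k|\ge|s-\mu_k|/2\quad\text{for all }k.$$
Put $q=w_1\sum_kb_k\varphi_k'/(\lambda-\mu_k)$. Then $(1,q)$ is an eigenvector of $G$ with eigenvalue $\lambda$, and $|q|=O_P(n/\sqrt d)$ by (A2).

The vector $q$ is a function of $G$. Given $V$ and the pairs $\{\pm u_j\}$, the signs of the $u_j$ are independent and uniform. Since $|u_j|\le1$, the conditional second moment of $\sum_{j\ge2}q_ju_j$ is at most $|q|^2$. Also $\lambda/w_1^2=|z_1|^2+O_P(n/d)=1+O_P(n/\sqrt d)$. By (A1), the associated recovered score is, up to sign,
$$\frac{w_1\xi_1+\sum_{j\ge2}q_ju_j}{\sqrt{\lambda(1+|q|^2)}}=\xi_1+O_P(n/\sqrt d).$$
Match curve $i$ with $\varphi_k$ whenever $\varphi_k(i)^2>1/2$. This partial matching is one-to-one, and we complete it arbitrarily. Part (i) follows by exchangeability.

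For (ii), let $\tilde f_g$ be the estimator of Step 2 computed from the true scores. By Devroye (1983), $h\to0$ and $nh^D\to\infty$ imply $\mathbb E\|\tilde f_g-f_g\|_1\to0$. By (i),
$$\mathbb E\|\hat f_g-\tilde f_g\|_1\le\frac1n\sum_i\mathbb E\min\{2,|\hat\xi_i-\xi_i|/h\}\to0.$$
Applied to the true score of the new curve, the plug-in rule has excess error at most $\sum_g\mathbb E\|\hat f_g-f_g\|_1\to0$. The algorithm applies it to $u/|v|=\xi/|z|$ instead. The law of $\xi/|z|$ tends to that of $\xi$ in total variation, because dilations are continuous in $L^1$. □

### A.2 Proof of Theorem 2

We need three lemmas. In the first, $m=D+N$ and $m\times m$ matrices are split into blocks of sizes $D$ and $N$. Let $O=I_D\oplus W$, with $W$ Haar distributed on $O(N)$, and define
$$I_\beta(A,B)=\mathbb E\exp\{N\beta\operatorname{tr}(AOBO^T)\}.$$

**Lemma 1.** *For every integer $L\ge1$ there are $K$ and $C$, independent of $N$, with the following property. Let $A,B,B'$ be symmetric with operator norms at most one. Suppose $\operatorname{tr}B^k=\operatorname{tr}B'^k$ and $(B^k)_{11}=(B'^k)_{11}$ for all $k\le K$. Then, for $0\le\beta\le1$,*
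$$|\log I_\beta(A,B)-\log I_\beta(A,B')|\le CN^2(\beta+1/N)^L.$$

*Proof.* We have $\operatorname{tr}(AOBO^T)=\operatorname{tr}(A_{11}B_{11})+\mathcal V$, where
$$\mathcal V=\operatorname{tr}(A_{22}WB_{22}W^T)+2\operatorname{tr}(WB_{21}A_{12}).$$
Let $\mathbb E_\beta$ denote expectation under Haar measure tilted by $e^{N\beta\mathcal V}$, and put $\tau=N^{-1}\operatorname{tr}$.

A *word* is a formal product of the letters $W,A_{22},B_{22},B_{21}A_{12}$ and their transposes. Its *degree* is the number of occurrences of $W$ and $W^T$. A *monomial* is a product of factors $\tau(\text{word})$, and its *complexity* is the sum of the squared degrees of these words. Every monomial is bounded by one in absolute value.

Using transposition and cyclicity, write a monomial of positive complexity as $\tau(q)F$, where $F$ is a monomial and the word $q$ begins with $W$. Let $\Xi_{ab}=e_ae_b^T-e_be_a^T$, and let $\partial_{ab}$ be the derivative along $W\mapsto e^{s\Xi_{ab}}W$. Thus $\partial_{ab}W=\Xi_{ab}W$ and $\partial_{ab}W^T=-W^T\Xi_{ab}$. Invariance of Haar measure gives
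$$\sum_{a,b}\mathbb E_\beta\big[\partial_{ab}(q_{ab}F)+N\beta\,q_{ab}F\,\partial_{ab}\mathcal V\big]=0.$$
For any matrices $X,Y$,
$$\sum_{a,b}(X\Xi_{ab}Y)_{ab}=\operatorname{tr}X\operatorname{tr}Y-\operatorname{tr}(XY^T),\qquad\sum_{a,b}X_{ab}\operatorname{tr}(\Xi_{ab}Y)=\operatorname{tr}(XY)-\operatorname{tr}(XY^T).$$
Divide by $N^2$ and isolate the term from the first letter of $q$. This yields
$$\mathbb E_\beta[\tau(q)F]=-{\sum}'\,\mathbb E_\beta[\tau(X)\tau(Y)F]+{\sum}''\,\mathbb E_\beta[\tau(X)\tau(Y)F]+\mathcal R.\tag{A3}$$
Here $\sum'$ runs over factorizations $q=XY$ with $X$ nonempty and $Y$ beginning with $W$, and $\sum''$ over those with $X$ ending in $W^T$. The remainder $\mathcal R$ is a finite signed sum of expectations of monomials, each multiplied by $1/N$, $1/N^2$ or $\beta$. The list of these monomials depends only on the formal expression $\tau(q)F$.

In $\sum'$, the degree of $q$ splits into two positive parts. In $\sum''$, we have $X=WX_1W^T$, so $\tau(X)=\tau(X_1)$. In both sums the complexity strictly decreases.

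It follows that the expectation of each monomial is within $C(\beta+1/N)^L$ of a fixed polynomial in $\beta$, $1/N$ and normalized traces of words of degree zero. To see this, induct on $L$ and, for fixed $L$, on complexity. The cases $L=0$ and complexity zero are trivial. In (A3), apply the inner hypothesis to the two sums and the case $L-1$ to $\mathcal R$.

Now
$$\log I_\beta(A,B)=N\beta\operatorname{tr}(A_{11}B_{11})+N^2\int_0^\beta\mathbb E_s[\mathcal V/N]\,ds.$$
For fixed $A,\beta,N$, this is therefore within $CN^2(\beta+1/N)^L$ of a polynomial in the entries of $B$, uniformly over $\|B\|\le1$. The degree of the polynomial is at most some $K=K(L)$. Since $I_\beta(A,B)$ is invariant under $B\mapsto OBO^T$, we may average the polynomial over $O$ without increasing the error.

By the first fundamental theorem for $O(N)$ (see Procesi (1976)), an invariant polynomial of degree at most $K$ is a function of $B_{11}$, of $\operatorname{tr}B_{22}^k$ for $k\le K$, and of $B_{12}B_{22}^{k-2}B_{21}$ for $2\le k\le K$. Expanding $B^k$ in blocks shows recursively that these are determined by $(B^k)_{11}$ and $\operatorname{tr}B^k$ for $k\le K$. So the averaged polynomial takes the same value at $B$ and $B'$. □

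**Lemma 2.** *Let $Q_0,Q_1$ be as in Theorem 2 and fix $K$. Take independent $\theta_i\sim Q_g$ and $e_i$ uniform on $[0,1]$. Let $P_{g,m}$ be the law of*
$$T=\Big(\sum_{i=1}^me_i^k\,\theta_i\theta_i^T\Big)_{0\le k\le K}.$$
*Then $H^2(P_{0,m},P_{1,m})\le Cm^{2-r}$.*

*Proof.* The summand $\chi(\theta,e)=(e^k\theta\theta^T)_{k\le K}$ is bounded and analytic on the connected manifold $S^{D-1}\times(0,1)$. Let $\mathcal A$ be the affine hull of its range, and let $p=\dim\mathcal A$. The derivatives of $\chi$ span the directions of $\mathcal A$. So the sum of $p$ copies of $\chi$ is a submersion into $\mathcal A$ at some point, and hence almost everywhere by analyticity. Thus $P_{g,p}$ has a density on $\mathcal A$.

The moments of $\chi$ up to order $r-1\ge2$ are the same for both groups. We may therefore standardize both sums by one affine map.

We use Theorem 19.5 of Bhattacharya & Ranga Rao (1976). It applies to bounded standardized i.i.d. vectors for which some convolution power has a nonzero absolutely continuous component. It states that the law of the normalized sum is within $o(m^{-s/2})$ in variation norm of the signed density
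$$\psi_g=\phi\,\Big(1+\sum_{j=1}^sm^{-j/2}p_{g,j}\Big).$$
Here $\phi$ is the standard normal density, and $p_{g,j}$ is a polynomial determined by the moments up to order $j+2$.

Take $s=2r-4$. We have $p_{0,j}=p_{1,j}$ for $j\le r-3$. For large $m$, both $\psi_g$ exceed $\phi/2$ on $\{|x|\le\log m\}$, and their variation outside this ball is smaller than any power of $m$. The triangle inequality for $H$ gives
$$H^2(P_{0,m},P_{1,m})\le o(m^{2-r})+C\int\frac{(\psi_0-\psi_1)^2}\phi\le Cm^{2-r}.\qquad\square$$

The next fact is standard; see Alexandrova et al. (1999) for more general versions.

**Lemma 3.** *Let $\Phi_\sigma$ be maps between manifolds, jointly smooth in the point and in $\sigma$, and let $\Phi_0$ be a submersion almost everywhere. For every absolutely continuous probability measure, its image under $\Phi_\sigma$ tends in total variation to its image under $\Phi_0$ as $\sigma\to0$.*

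*Proof.* Use $L^1$ approximation and a partition of unity. We may then assume that the density is continuous and supported in a small chart where $\Phi_0$, completed by some of the coordinates, is a diffeomorphism. For small $\sigma$, the same coordinates complete $\Phi_\sigma$ to a diffeomorphism. The image densities of the completed maps converge in $L^1$ by the change of variables formula. Now project out the added coordinates. □

*Proof of Theorem 2.*

**Step 1: the small noise limit.** Fix $n$ and $d$. Put $Y_\sigma=(\sqrt n\,U/\|U\|_S,\,V)$ and $S_\sigma=Y_\sigma^TY_\sigma$. Since $\|U\|_S^2=n-\sigma^2\|V\|_S^2$, the operator $\hat C$ is a function of $S_\sigma$. These definitions extend smoothly to $\sigma=0$, where the rows of $Y_0$ are $(\theta_i,z_i/\sqrt{t_i})$.

Let $O$ be an independent Haar matrix in $O(n)$. The map $\Phi_\sigma(O,\theta,t,z)=OY_\sigma$ takes values in the product of a sphere in $\mathbb R^{n\times D}$ and $\mathbb R^{n\times d}$. We check that $\Phi_0$ is a submersion wherever all $\langle\theta_i,\theta_j\rangle\ne0$.

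Varying $z$ gives every direction of the second factor and leaves the first fixed. In the first factor, before multiplication by $O$, varying the $\theta_i$ gives every direction that preserves the row norms. Rotating rows $i,j$ changes their squared norms at rates $\pm2\langle\theta_i,\theta_j\rangle$. These changes span all vectors with sum zero, which supplies the remaining directions.

Since $S_\sigma=(OY_\sigma)^T(OY_\sigma)$, Lemma 3 shows that the law of $S_\sigma$ tends to that of $S_0$ in total variation. Choose $\sigma_n^*$ so that this distance is at most $1/n$ for both groups, all $d\le n^\gamma$ and all $\sigma\le\sigma_n^*$.

It remains to compare the two laws of $S_0$. Lowering $d$ amounts to taking a submatrix of $S_0$ and rescaling it. We may therefore assume $1<\gamma<\gamma_r$ and $d=\lceil n^\gamma\rceil$.

**Step 2: batches.** Fix $\mu$ with $1/(r-1)<\mu<2-\gamma$. Split $[1,2]$ into $J=\lceil n^{1-\mu}\rceil$ intervals of length $\eta=1/J$, and batch the curves by the interval containing $t_i$. The allocation has the same law in both groups. With probability tending to one, every batch size lies in $[n^\mu/4,2n^\mu]$.

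Condition on such an allocation. Then $S_0$ is a sum of $J$ independent batch contributions.

Consider a batch of size $m$. Write $t_i=t_*+\eta e_i$, where the $e_i$ are independent and uniform on $[0,1]$. Put $\Delta=\operatorname{diag}(e_i)$, and let $\Theta$ and $V$ now have rows $\theta_i^T$ and $z_i^T/\sqrt{t_i}$ from this batch. Its contribution is $S=(\Theta,V)^T(\Theta,V)$. By (1), given $(\Theta,\Delta)$, the event
$$\mathcal G=\{\|VV^T-I/t_*\|\le\delta\},\qquad\delta=\eta+8\sqrt{m/d},$$
has probability at least $1-2e^{-m/2}$.

Put $N=m-D$ and $\beta=d\eta\delta/(2N)$. Then
$$\beta\le C\big(dn^{\mu-2}+\sqrt{dn^{\mu-2}}\big)\le Cn^{-(2-\gamma-\mu)/2}.$$
Choose $L$ so that $N^2(\beta+1/N)^L=O(n^{-2})$, and take $K$ from Lemma 1. Let $T=(\Theta^T\Delta^k\Theta)_{0\le k\le K}$. This is the statistic of Lemma 2.

**Step 3: $T$ is nearly sufficient.** Let $(\Theta,\Delta)$ and $(\Theta',\Delta')$ have the same $T$, with $\Theta$ of full rank. We show that the two conditional laws of $S$ are within $O(n^{-2})$ in total variation.

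Choose an orthogonal $O_1$ with
$$O_1\Theta=\Theta_0:=\binom{(\Theta^T\Theta)^{1/2}}0,$$
and put $B=O_1\Delta O_1^T$. Define $B'$ likewise; the matrix $\Theta_0$ is the same. Since $|\theta_i|=1$,
$$\operatorname{tr}B^k=\operatorname{tr}(\Theta^T\Delta^k\Theta),\qquad(B^k)_{11}=(\Theta^T\Theta)^{-1/2}\,\Theta^T\Delta^k\Theta\,(\Theta^T\Theta)^{-1/2}.$$
So $B,B'$ satisfy the hypotheses of Lemma 1.

After multiplying by $O_1$, we have $S=(\Theta_0,V)^T(\Theta_0,V)$, where $V$ has density proportional to
$$\exp\big\{-\tfrac d2\operatorname{tr}\big((t_*I+\eta B)VV^T\big)\big\}.$$
The matrix $S$ is unchanged by $V\mapsto(I_D\oplus W)V$, so we may average this density over $W$. The averaged density is
$$\bar p_B(V)=c_B\exp\big(-\tfrac12dt_*\|V\|_S^2\big)\,I_\beta(A,B),\qquad A=(I/t_*-VV^T)/\delta,$$
for a constant $c_B$.

On $\mathcal G$ we have $\|A\|\le1$, so Lemma 1 gives $\bar p_B/\bar p_{B'}=(c_B/c_{B'})\{1+O(n^{-2})\}$. The event $\mathcal G$ is invariant under left orthogonal multiplication. It therefore has probability $1-O(n^{-2})$ under both densities. Integrating over $\mathcal G$ yields $c_B/c_{B'}=1+O(n^{-2})$, and the assertion follows.

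Let $\mathcal K$ be the conditional law of $S$ given $T$ when the $\theta_i$ are uniform on the sphere. For almost every $(\Theta,\Delta)$, the conditional law of $S$ is within $O(n^{-2})$ of $\mathcal K(T,\cdot)$. Since $Q_g$ has a density, the law of $S$ in group $g$ is within $O(n^{-2})$ of the image of $P_{g,m}$ under $\mathcal K$. The kernel $\mathcal K$ does not depend on $g$.

**Step 4: conclusion.** Combine the batches and apply Lemma 2. The two laws of $S_0$ have total variation distance at most
$$o(1)+CJn^{-2}+C\big(Jn^{\mu(2-r)}\big)^{1/2}=o(1)+O\big(n^{\{1-\mu(r-1)\}/2}\big)\to0.$$

Let $\Lambda_g$ be the law of $\hat C$ under $Q_g$. Under the two assignments, the summaries have laws $\Lambda_0\otimes\Lambda_1$ and $\Lambda_1\otimes\Lambda_0$. These are within $2\mathrm{TV}(\Lambda_0,\Lambda_1)$ of each other. For fixed summaries, the errors of any rule under the two assignments add to one. So the larger error is at least $1/2-\mathrm{TV}(\Lambda_0,\Lambda_1)$, which proves (i).

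For (ii), let $\Xi$ and $Z$ have rows $\xi_i^T$ and $z_i^T$. The law of $Z$ is invariant under left orthogonal multiplication. Hence the conditional law of $(\Xi,\sigma Z)^T(\Xi,\sigma Z)$ given $\Xi$ depends only on
$$\Xi^T\Xi=\sum_i(1+e_i)\theta_i\theta_i^T,\qquad e_i=t_i-1.$$
Lemma 2, with $K=1$ and $m=n$, bounds the total variation distance by $Cn^{1-r/2}$ for all $d$ and $\sigma$. The classification bound follows as above. □

### A.3 Proof of Theorem 3

The tensor $M$ is a linear function of the moments $\mathbb E\langle a,\theta\rangle^{2r}$ for finitely many unit vectors $a$. Fix one such $a$, and put
$$y_i=\langle a,\theta_i\rangle,\qquad\rho_i=w_i\sqrt{t_i}\le1,\qquad x=Ua=(\rho_iy_i)_{i\le n}.$$
Both $G$ and the $\rho_i$ depend only on $(t_i,z_i)_{i\le n}$. In Steps 1 and 2, the $y_i$ may be any independent symmetric variables in $[-1,1]$, independent of $(t_i,z_i)_{i\le n}$. All bounds are uniform over their laws and over $\sigma$.

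Choose $\mu$ with $\max(0,2-\gamma)<\mu<1/(r-1)$. Put
$$m=n^\mu,\qquad\eta=m/n,\qquad\ell=\log n,\qquad\delta=(\gamma+\mu-2)/2>0.$$
Then $n/d\le\eta n^{-2\delta}$. Let $R(\zeta)=(G-\zeta)^{-1}$ and $\zeta_b=(b+\mathrm i)\eta$ for $b=0,\dots,\lceil2/\eta\rceil$. By (A1),
$$B_b:=\eta\operatorname{Im}x^TR(\zeta_b)x=\sum_k\frac{\eta^2\lambda_k\langle a,\hat\xi_k\rangle^2}{|\lambda_k-\zeta_b|^2}$$
is a function of $\hat C$. It satisfies $0\le B_b\le|x|^2\le n$.

A superscript $(i)$ indicates that curve $i$ has been removed. Let $s_i=G_{ii}$, and let $g_i$ be column $i$ of $G$ without its diagonal entry. The Schur complement formula gives
$$R_{ii}(\zeta)=\frac1{s_i-\zeta-g_i^TR^{(i)}(\zeta)g_i},\qquad B_b=B_b^{(i)}+\operatorname{Im}\big\{\eta R_{ii}(\zeta_b)(\rho_iy_i-h_{ib})^2\big\},\tag{A4}$$
where $h_{ib}=g_i^TR^{(i)}(\zeta_b)x^{(i)}$.

**Step 1: resolvent bounds.** Let $\mu_{ik}$ be the eigenvalues of $G^{(i)}$, and let $g_{ik}$ be the coordinates of $g_i$ in its eigenbasis. Let $\Omega$ be the event that, for all indices,

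(a) $1/2\le|z_i|^2\le3/2$, and each interval of length $\eta$ contains at most $Cm$ of the $s_i$;

(b) $g_{ik}^2\le9\ell^2/d$;

(c) $|h_{ib}|\le\ell\,|R^{(i)}(\zeta_b)g_i|$.

The probability of $\Omega^c$ is smaller than any power of $n$. For (a), $s_i$ has a bounded conditional density when $|z_i|^2\in[1/2,3/2]$, and Chernoff bounds apply. For (b), $g_{ik}$ equals $w_i\sqrt{\mu_{ik}/d}$ times a standard normal variable, $w_i\le1$, and (1) bounds $\|G\|$ by $9$ outside an exponentially small event. For (c), apply Hoeffding's inequality to the $y_j$.

We claim that on $\Omega$, for large $n$ and $\eta\le\operatorname{Im}\zeta\le1$,
$$\sum_k\frac{g_{ik}^2}{|\mu_{ik}-\zeta|}\le\eta n^{-\delta}.\tag{A5}$$
Suppose that $\operatorname{Im}\operatorname{tr}R\le C_*n$ at all heights at least $2y$, where $y\ge\eta$ and $C_*\ge1$. This is trivial for $y=1/2$. Then any interval of length $y'\ge y$ contains at most $CC_*ny'$ eigenvalues of $G$. By interlacing, the same holds for $G^{(i)}$.

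Summing over dyadic distances and using (b) bounds the left side of (A5) by $CC_*\ell^3n/d$ at heights at least $y$. So (A5) holds there. By (A4),
$$\frac2{3|s_i-\zeta|}\le|R_{ii}|\le\frac2{|s_i-\zeta|},\qquad\operatorname{Im}\zeta\le\frac{\operatorname{Im}R_{ii}}{|R_{ii}|^2}\le\frac32\operatorname{Im}\zeta.$$
Together with (a), this gives $\operatorname{Im}\operatorname{tr}R\le C'n$ at heights at least $y$, where $C'$ does not depend on $C_*$. Take $C_*=\max(1,C')$ and lower $y$ repeatedly by a factor of at most two. This proves (A5).

Put $\alpha_{ib}=\eta/|s_i-\zeta_b|$ and $p_{ib}=\eta\operatorname{Im}R_{ii}(\zeta_b)$. Both lie in $[0,1]$. By (A5), $|R^{(i)}(\zeta_b)g_i|^2\le n^{-\delta}$. Hence, on $\Omega$ and for large $n$,
$$|h_{ib}|\le1,\qquad\eta|R_{ii}(\zeta_b)|\le2\alpha_{ib},\qquad\tfrac49\alpha_{ib}^2\le p_{ib}\le6\alpha_{ib}^2,$$
$$|B_b-B_b^{(i)}|\le8\alpha_{ib},\qquad\sum_i\alpha_{ib}^2\le Cm,\qquad\sum_b\alpha_{ib}\le C\ell.\tag{A6}$$

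**Step 2: concentration.** Let $\beta_b=\mathbb E\sum_i\rho_i^2p_{ib}$. These constants do not depend on the laws of the $y_i$, and $\beta_b\le Cm$. Define
$$T_j(c)=\sum_b(B_b-c\beta_b)^j,\qquad j=1,\dots,r.$$
Assume that $|\mathbb Ey_i^2-c|\le m^{-1/2}$ for all $i$. Then $|\mathbb EB_b-c\beta_b|\le C\sqrt m$.

Let $\mathbb E_i$ denote conditioning on the first $i$ curves. The martingale increments of $B_b$ are $(\mathbb E_i-\mathbb E_{i-1})(B_b-B_b^{(i)})$. Since $\alpha_{ib}$ depends only on curve $i$, they are bounded by
$$8\alpha_{ib}+8\mathbb E\alpha_{ib}+n(\mathbb E_i+\mathbb E_{i-1})1_{\Omega^c}.$$
Burkholder's inequality and (A6) give $\|B_b-\mathbb EB_b\|_{L^q}\le C_q\sqrt m$ for every $q\ge2$. There are $O(n)$ values of $b$, so for each fixed $q$,
$$\Gamma:=1+\max_b|B_b-c\beta_b|\quad\text{satisfies}\quad\|\Gamma\|_{L^q}\le n^{o(1)}\sqrt m.\tag{A7}$$

On $\Omega$, replacing every $B_b$ by $B_b^{(i)}$ changes $T_j(c)$ by at most $C\ell\,\Gamma^{j-1}$. Off $\Omega$, the change is bounded by a power of $n$. The Efron–Stein inequality yields
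$$\operatorname{Var}T_j(c)\le n^{1+o(1)}m^{j-1}.\tag{A8}$$

**Step 3: identification.** Let the $y_i$ be identically distributed, with $\nu_k=\mathbb Ey_i^{2k}$. Then $\mathbb ET_j(c)$ is a known polynomial $\tau_j(c,\nu)$ in $\nu=(\nu_1,\dots,\nu_r)$. Let $\nu,\nu'$ be two such moment vectors, with $\nu_1,\nu_1'$ within $m^{-1/2}$ of $c$. We claim that, for some $c_0>0$,
$$|\tau_j(c,\nu)-\tau_j(c,\nu')|\ge c_0n|\nu_j-\nu_j'|-n^{1+o(1)}\sum_{k<j}m^{(j-k)/2}|\nu_k-\nu_k'|.\tag{A9}$$

By (A4), $T_j(c)$ is a polynomial of degree at most $2j$ in $y_i$, with coefficients independent of $y_i$. Let $\kappa_{ik}$ be the coefficient of $y_i^{2k}$. Change the laws of $y_1,\dots,y_n$ one at a time. This gives
$$\tau_j(c,\nu)-\tau_j(c,\nu')=\sum_i\sum_{k=1}^j(\nu_k-\nu_k')\,\mathbb E\kappa_{ik}.$$
Each expectation is under an intermediate product law, to which Step 2 applies.

The leading coefficient is $\kappa_{ij}=\rho_i^{2j}\sum_bp_{ib}^j\ge0$. On $\Omega$, we have $\rho_i^2\ge2/5$ and $s_i\le3/2$, so some $b$ has $\alpha_{ib}^2\ge4/5$. Hence $\mathbb E\kappa_{ij}\ge c_0$.

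For $1\le k<j$, a term in $y_i^{2k}$ uses at least $k$ factors of the quadratic in (A4). On $\Omega$, the coefficients of that quadratic are at most $4\alpha_{ib}$ in absolute value. Thus $|\kappa_{ik}|\le C\ell\,\Gamma^{j-k}$ on $\Omega$. Off $\Omega$, the coefficients $\kappa_{ik}$ are bounded by a power of $n$, because $T_j(c)$ has such a bound for all $y_i\in[-1,1]$. Now (A7) proves (A9).

**Step 4: the estimator.** Let $\nu$ be the true moment vector. Let $\hat c$ be the multiple of $m^{-1/2}$ nearest to $|x|^2/(n\mathbb E\rho_1^2)$. This ratio is a function of $\hat C$, with mean $\nu_1$ and variance $O(1/n)$. So $|\hat c-\nu_1|\le m^{-1/2}$ with probability tending to one. At most three multiples satisfy this inequality.

Fix $0<\epsilon<\{1-\mu(r-1)\}/2$. Among the moment vectors of symmetric laws on $[-1,1]$, let $\hat\nu$ be the lexicographically smallest one satisfying
$$|\hat\nu_1-\hat c|\le m^{-1/2},\qquad|T_j(\hat c)-\tau_j(\hat c,\hat\nu)|\le n^\epsilon\sqrt{nm^{j-1}}\quad(j\le r).$$
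The feasible set is compact. If it is empty, set $\hat\nu=0$.

Apply (A8) and Chebyshev's inequality at each of the at most three relevant values of $c$. The true $\nu$ is then feasible with probability tending to one. On this event, (A9) and induction on $j$ give
$$|\hat\nu_j-\nu_j|\le n^{\epsilon+o(1)}\sqrt{m^{j-1}/n},\qquad j\le r.$$
The right side tends to zero, which proves the first assertion.

In Example $\mathcal E_r$, $Q_1$ is a rotation of $Q_0$, so $\|M_0\|_S=\|M_1\|_S$. Therefore
$$\|\theta^{\otimes2r}-M_1\|_S^2-\|\theta^{\otimes2r}-M_0\|_S^2=\frac2\pi\int_0^{2\pi}\cos^{2r}(\alpha-\alpha')\operatorname{sign}(\cos2r\alpha')\,d\alpha'=\frac{2^{4-2r}}\pi\cos2r\alpha.$$
The sign of this expression identifies the group almost surely. Replacing $M_g$ by $\hat M_g$ changes the expression by $o_P(1)$, uniformly in $\alpha$. Hence the error tends to zero. □
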